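# NEARLY OPTIMAL ACCELERATION FOR ARBITRARY CONVEX NUMERICAL RANGES, WITH APPLICATION TO INCREMENTAL GRADIENT PROJECTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** An incremental gradient projection sweep is a forward-backward step for an inclusion $0\in F(x)+\partial\varphi(x)$ in which $F$ is usually not a gradient. We determine, up to a subpolynomial factor, how far such inclusions can be accelerated. Let $F$ be a Lipschitz map on a Hilbert space whose Jacobians have numerical range in a compact convex set $\Omega$, symmetric about the real axis and contained in the open right half-plane. Let $g$ be the Green function of the exterior of $\Omega$, evaluated at the origin. We construct one algorithm, independent of $\Omega$, which reduces the distance to the solution by a factor $\varepsilon$, from any initial point, with $g^{-1-o(1)}\log(2/\varepsilon)$ evaluations of $F$ and of proximal maps of the convex function $\varphi$. Here $o(1)\to0$ as $g\to0$, uniformly in $\Omega$. In high dimension every method, randomized or not, needs $g^{-1}\log(1/(2\varepsilon))$ evaluations, already for affine $F$. We prove corresponding residual bounds when $\Omega$ touches the origin, and we apply the results to incremental sweeps with a constant step size.

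**Keywords.** Incremental gradient projection; Monotone inclusion; Numerical range; Green function; Oracle complexity.

**2020 Mathematics Subject Classification.** 47H05, 47A12, 65K15, 90C25, 90C60.

## 1. Introduction

Let $H$ be a real Hilbert space. Given smooth convex functions $f_1,\dots,f_M$ and nonempty closed convex sets $C_1,\dots,C_N$, consider the problem

$$\min\ \sum_{j=1}^M f_j(x)\quad\text{subject to}\quad x\in\bigcap_{i=1}^N C_i. \tag{1.1}$$

Shi, Ansari, Wen and Yao [22] proposed to combine the hybrid incremental method of Bertsekas [4] with averaged projections. For a step size $\alpha>0$, a parameter $\mu\ge0$ and weights $\beta_i>0$ with sum one, a sweep of their algorithm is the map

$$Tx=\sum_{i=1}^N\beta_iP_{C_i}\big(x-\alpha F(x)\big),\qquad F(x)=\sum_{j=1}^M\nabla f_j(u_j), \tag{1.2}$$

where

$$u_j=x-\alpha\sum_{k<j}\omega_{k,j-1}\nabla f_k(u_k),\qquad \omega_{k,j}=\frac{1+\mu+\dots+\mu^{j-k}}{1+\mu+\dots+\mu^{M-k}}.$$

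A convex combination of proximal maps is a proximal map [17]. Hence $\sum_i\beta_iP_{C_i}=\operatorname{prox}_{\alpha\varphi}$ for a proper lower semicontinuous convex function $\varphi$, and the fixed points of $T$ are the solutions of

$$0\in F(x)+\partial\varphi(x). \tag{1.3}$$

In general $F$ is not a gradient, although it tends to one as $\mu\to\infty$. This raises a question about (1.3) for arbitrary monotone $F$: how should the distance from being a gradient be measured, and how much acceleration does a given distance allow?

For unconstrained least squares problems $F$ is affine, and there is a classical answer. Suppose that the numerical range of the linear part lies in a compact convex set $\Omega\not\ni0$, and let $g_\Omega$ be the Green function of $\mathbb C\setminus\Omega$ with pole at infinity. Then $n$ steps of GMRES multiply the residual by at most $3e^{-ng_\Omega(0)}$; see Eiermann [8] and Beckermann [3].

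For nonlinear $F$, Azizian et al. [1] and Bollapragada, Scieur and d'Aspremont [5] used the shape of the spectrum or of the numerical range to study acceleration near a solution. These are the closest predecessors of the present paper. Such local results do not extend directly to arbitrary initial points. Even when $\Omega$ is an interval, the optimal stationary linear method, which is the heavy-ball method, can cycle [10, 12].

Global optimal rates are known for particular classes. With $\kappa$ the condition number, a fixed error reduction takes about $\sqrt\kappa$ steps for gradients [19] and about $\kappa$ steps for strongly monotone Lipschitz maps [23, 1]. The exact rates for contractions and nonexpansive maps are given in [20]. Intermediate rates are obtained in [6, 11] when $F$ is supplied as the sum of a gradient and a monotone map which can be evaluated separately. The map in (1.2) comes with no such decomposition.

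Our aim is to show that the linear answer holds globally for nonlinear and constrained problems, for every convex shape, up to a subpolynomial factor. Suppose that $F$ is Lipschitz and that its Jacobians have numerical range in a symmetric compact convex set $\Omega\subset\{\operatorname{Re}z>0\}$. Put $\kappa=\max_\Omega|z|/\min_\Omega\operatorname{Re}z$ and $\Lambda=\log(16\kappa)$. We solve (1.3) to relative accuracy $\varepsilon$ with

$$e^{C\sqrt{\Lambda\log\Lambda}}\Big(1+\frac1{g_\Omega(0)}\Big)\log\frac2\varepsilon \tag{1.4}$$

evaluations, where $C$ is an absolute constant (Theorem 3.1). Like GMRES, the method needs no knowledge of $\Omega$ (Corollary 3.1). In high dimension, every deterministic or randomized method needs $g_\Omega(0)^{-1}\log(1/(2\varepsilon))$ evaluations (Theorem 3.2). Both theorems also treat residuals when $0\in\partial\Omega$. Theorem 3.3 applies them to (1.2).

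We do not know whether the first factor in (1.4) can be removed. For the particular classes above, the known methods avoid it.

The proof has two stages. First we pass from one resolvent scale to the next by a multistep method adapted to a sector. Then we nest these methods, with an angle that follows the shape of $\Omega$ from scale to scale, and compare the total cost with a harmonic measure. The examples in Section 4 show that a single enclosing sector can give the wrong power of $\kappa$.

Several of the tools are borrowed. Multipliers and the homotopy argument come from control theory [24, 16, 12]. Fractional powers of generating functions are used as in [15], inexact resolvents as in [14], and interleaving of algorithms as in [13]. The lower bound adapts the rotation arguments of [18, 7].

## 2. Preliminaries

Throughout, $C$ and the constants in $O(\cdot)$ are absolute, and $C$ may change from line to line. The function $\varphi$ is proper, lower semicontinuous and convex. Inner products on complexifications are conjugate-linear in the second argument. The numerical range of a real linear operator $B$ is

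$$W(B)=\{\langle Bv,v\rangle:\ v\text{ complex},\ \|v\|=1\}.$$

Let $\Omega\subset\mathbb C$ be closed and convex. We write $F\in\mathcal F(\Omega)$ if $F:H\to H$ is Lipschitz and, for every finite-dimensional subspace $V$, the map $F_V=P_VF|_V$ satisfies $W(F_V'(x))\subset\Omega$ for almost every $x\in V$. For a $C^1$ Lipschitz map this means that $W(F'(x))\subset\Omega$ for all $x$. We put

$$\Sigma_\theta=\{te^{i\psi}:\ t\ge0,\ |\psi|\le\theta\}.$$

A set $\Omega$ is *admissible* if it is compact, convex, symmetric about the real axis, contained in $\{\operatorname{Re}z\ge0\}$, and not a single point. We then put

$$\sigma=\min_\Omega\operatorname{Re}z,\qquad D=\max_\Omega|z|.$$

Note that $\sigma\in\Omega$. Each $F\in\mathcal F(\Omega)$ is $\sigma$-strongly monotone. It is also $2D$-Lipschitz, because the norm of a matrix is at most twice its numerical radius.

The following facts can be found in [2]. The operator $\mathcal A=F+\partial\varphi$ is maximal monotone, and its zero set $Z$ is a single point if $\sigma>0$. For $r>0$ and $c\in H$ there is a unique point $y=J_rc$ with $0\in\mathcal Ay+r(y-c)$, and $\|c-J_rc\|\le\operatorname{dist}(c,Z)$.

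We describe the shape of $\Omega$ at scale $t>0$ by the angle

$$\vartheta(t)=\max\{|\arg(z-\sigma)|:\ z\in\Omega,\ |z-\sigma|\ge t\},$$

with $\vartheta(t)=0$ if there is no such $z$. This function is nonincreasing, with values in $[0,\pi/2]$. For $0<s\le D$ put

$$\chi(\theta)=\frac{\pi}{2(\pi-\theta)},\qquad \mathcal K(s)=\exp\int_s^D\chi(\vartheta(t))\,\frac{dt}t. \tag{2.1}$$

Since $1/2\le\chi(\vartheta)\le1$, we have $\sqrt{D/s}\le\mathcal K(s)\le D/s$. For $\kappa\ge1$ put

$$E(\kappa)=\exp\sqrt{\Lambda\log\Lambda},\qquad\Lambda=\log(16\kappa).$$

Then $E(\kappa)>5$, and $E(\kappa)=\kappa^{o(1)}$ as $\kappa\to\infty$.

**Lemma 2.1.** [21] *Let $\Omega$ be a compact convex set with more than one point, and extend $g_\Omega$ by zero on $\Omega$. Then $g_\Omega$ is continuous and subharmonic on $\mathbb C$, is positive outside $\Omega$, and decreases when $\Omega$ is enlarged. Up to an additive constant, it is the integral of $\log|z-\lambda|$ with respect to the equilibrium measure of $\Omega$. Every polynomial $q$ of degree at most $n$ satisfies*

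$$|q(z)|\le e^{ng_\Omega(z)}\max_\Omega|q|,\qquad z\in\mathbb C.$$

For admissible $\Omega$ the equilibrium measure is symmetric. If $|z|=s$ and $\operatorname{Re}\lambda\ge0$, then

$$|z-\lambda||z-\bar\lambda|\le s^2+2s\operatorname{Re}\lambda+|\lambda|^2=|s+\lambda|^2.$$

Therefore

$$\max_{|z|=s}g_\Omega(z)=g_\Omega(-s). \tag{2.2}$$

The next lemma is an elementary form of the Ahlfors–Carleman estimate for harmonic measure [9].

**Lemma 2.2.** *Let $\Omega$ be admissible, $s>0$ and $\sigma\le s\le D$. Then*

$$\mathcal K(s)\le2+\frac{4E(D/s)^2}{g_\Omega(\sigma-s)}.$$

*Proof.* Let $D_0=\max_\Omega|z-\sigma|$, so that $D_0\le D\le D_0+s$. If $D_0<s$, then $\mathcal K(s)\le2$.

Otherwise put $Q=E(D/s)$, $t_j=sQ^j$ and $\chi_j=\chi(\vartheta(t_j))$. Let $k$ be the largest index with $t_k\le D_0$. Then $k\le\log Q$ and $D\le2t_{k+1}$. Since $\vartheta$ is nonincreasing,

$$\mathcal K(s)\le2Q\prod_{j=1}^kQ^{\chi_j}. \tag{2.3}$$

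Let $m_j$ be the maximum of $g_\Omega(\sigma+\lambda)$ on the arc $|\lambda|=t_j$, $|\arg\lambda|\ge\vartheta(t_j)$. For $1\le j\le k$ consider the circular sector

$$0<|\lambda|<t_j,\qquad|\arg\lambda|>\vartheta(t_j).$$

By convexity and symmetry of $\Omega$, the function $g_\Omega(\sigma+\cdot)$ vanishes on its straight sides. Its closure contains the arc that defines $m_{j-1}$.

The map $w=(-\lambda/t_j)^{\chi_j}$ takes this sector onto the right half of the unit disc. There the harmonic measure of the semicircle is $\frac4\pi\operatorname{Re}\arctan w\le\frac4\pi|w|$. The maximum principle gives

$$m_{j-1}\le\tfrac4\pi Q^{-\chi_j}m_j.$$

Moreover, $\Omega$ contains a segment of length $t_k$ with endpoint $\sigma$. Comparison with this segment gives $m_k\le\log(3+2\sqrt2)<2$. Hence

$$g_\Omega(\sigma-s)\le m_0\le2(4/\pi)^k\prod_{j=1}^kQ^{-\chi_j}.$$

Since $(4/\pi)^k\le Q$, the result follows from (2.3). □

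## 3. Algorithm and Convergence Analysis

Until Theorem 3.3, $F$ is a general map in $\mathcal F(\Omega)$, with $\Omega$ admissible. One *evaluation* consists of at most one value of $F$ and one value of $\operatorname{prox}_{\varphi/r_0}$, where $r_0>0$ is a scale parameter. A *$\rho$-solver at level $r$* is a map $S:H\times H\to H$ such that

$$\|S(c,x)-J_rc\|\le\rho\|x-J_rc\|,\qquad c,x\in H.$$

Let $c_0\le1/10$ be a small positive absolute constant, determined by Lemma 3.2 and Proposition 3.1 below. For an integer $\ell\ge2$ put

$$Q=2^\ell,\qquad\delta=\frac\pi{2\ell},\qquad h=c_0\delta,\qquad a=\frac1{2(Q-1)},\qquad\rho=(h^4a^2)^7.$$

For an angle $\theta\in[\delta,\pi/2]$ put

$$p=\frac1{\chi(\theta+\delta)},\qquad\tau=a^{1/p},\qquad\eta=h^4\tau.$$

Then $1/2\le p<2$, $a^2\le\tau\le\sqrt a$, $\eta\le10^{-4}$ and $\rho\le\eta^7$. Define real coefficients $\Psi_i$ by

$$w(z)=\frac{1-z}{1-z+h^2z},\qquad u(z)=\tau+\big((1+a)^{1/p}-\tau\big)w(z),\qquad\Psi(z)=u(z)^p=\sum_{i\ge0}\Psi_iz^i.$$

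Note that $\Psi(0)=1+a$ and $\Psi(1)=a$.

**Algorithm 3.1** (one scale). Given $\ell$, $\theta$, a map $S$ and points $c,x\in H$, let $n=\lceil2\eta^{-1}\log(1/\rho)\rceil$. For $k=0,\dots,n$ compute

$$\begin{cases}x_k=x-\sum_{i=1}^k\Psi_i(\tilde y_{k-i}-x),\\[2pt] \tilde y_k=S\big((1-Q^{-1})x_k+Q^{-1}c,\ x_k\big).\end{cases} \tag{3.1}$$

Return $S^\theta(c,x)=\tilde y_n$.

A *schedule* consists of integers $\ell\ge2$ and $K\ge1$, together with angles $\theta_1\le\dots\le\theta_K$ in $\{\delta,2\delta,\dots,\ell\delta\}$.

**Algorithm 3.2** (one schedule). Put $r_j=r_0Q^{-j}$. Let $S_0(c,x)$ be the result of $\lceil\log_2(1/\rho)\rceil$ iterations of

$$x\mapsto\operatorname{prox}_{\varphi/r_0}\big(c-F(x)/r_0\big),$$

and let $S_j=(S_{j-1})^{\theta_j}$ for $1\le j\le K$. Starting with $c$ equal to the initial point $x^0$, repeat the following *round*.

1. Put $x=c$ and apply $x\mapsto S_K(c,x)$ exactly $K$ times.
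2. Compute and record the pair

$$\begin{cases}y=\operatorname{prox}_{\varphi/r_0}\big(x-r_0^{-1}(F(x)+r_K(x-c))\big),\\[2pt] v=F(y)-F(x)+r_K(c-x)+r_0(x-y).\end{cases} \tag{3.2}$$

3. Replace $c$ by $y$.

**Algorithm 3.3** (all schedules). Run one copy of Algorithm 3.2 for each schedule, all with the same $x^0$ and $r_0$. At stage $i=1,2,\dots$, each copy for which $4^{K+\ell}$ divides $i$ performs one evaluation. The current output is the recorded pair $(y,v)$ with the smallest $\|v\|$.

**Remark 3.1.** Every recorded pair satisfies $v\in\mathcal Ay$, whether or not its schedule suits $\Omega$. There are at most $2^{K+\ell}$ schedules with given $K$ and $\ell$, so the first $i$ stages use at most $i\sum_{K,\ell}2^{-K-\ell}\le i$ evaluations. Thus a given copy performs its first $n$ evaluations within the first $4^{K+\ell}n$ evaluations of Algorithm 3.3.

We first analyze Algorithm 3.1, with $\ell$ and $\theta$ fixed. For a sequence $y=(y_k)_{k\ge0}$ and $0\le n\le\infty$ put

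$$\|y\|_n^2=\sum_{k\le n}e^{2\eta k}\|y_k\|^2,\qquad\hat y(\xi)=\sum_{k\ge0}y_kz^k,\qquad z=e^{\eta-i\xi}.$$

If $\Phi$ is analytic near the disc $|z|\le e^\eta$, let $\Phi*y$ be the convolution of its Taylor coefficients with $y$. By Parseval's identity and causality,

$$\|\Phi*y\|_n\le\max_{|z|=e^\eta}|\Phi(z)|\ \|y\|_n.$$

Define

$$\nu(\xi)=\sqrt{\eta^2+\xi^2},\qquad\Pi(\xi)=\sqrt{\eta^2+\xi^2\sin^2\theta}+i\xi\cos\theta,\qquad P=\frac\Pi{1+\Pi},$$

$$m(\xi)=|z-1|^2\sum_{j\in\mathbb Z}\frac{P(\xi+2\pi j)}{\nu(\xi+2\pi j)^2}. \tag{3.3}$$

Observe that $|\Pi|=\nu$ and $|\arg\Pi|\le\pi/2-\theta$.

The following lemma turns the pointwise condition on Jacobians into an inequality along sequences.

**Lemma 3.1.** *Let $H$ be finite-dimensional, and let $G\in\mathcal F(\Sigma_\theta)$ be of class $C^1$ with $G(0)=0$. If $\|y\|_\infty<\infty$ and $v_k=G(y_k)$, then*

$$\operatorname{Re}\int_{-\pi}^\pi\langle\hat v,m\hat y\rangle\,d\xi\ge0.$$

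*Proof.* Let $\bar y(t)=y_k$ on $[k,k+1)$ and $\bar y(t)=0$ for $t<0$. Its weighted Fourier transform is

$$\mathcal Y(\xi)=\int_{\mathbb R} e^{(\eta-i\xi)t}\bar y(t)\,dt=\frac{z-1}{\eta-i\xi}\,\hat y(\xi).$$

Define $\gamma(\xi)$ by $\gamma\sin\theta=\eta\cos\theta+\operatorname{Re}\Pi$. Direct calculation gives

$$(\gamma^2-\nu^2)\sin\theta=2\eta\gamma\cos\theta,\qquad(i\xi-\eta)\cos\theta+\gamma\sin\theta=\Pi, \tag{3.4}$$

and $\nu\le\gamma\le2\nu/\sin\theta$. For $t\in\mathbb R$ and $s\ge0$ put

$$X(t,s)=\frac1{2\pi}\int_{\mathbb R}e^{(i\xi-\eta)t-\gamma(\xi)s}\,\frac{\mathcal Y(\xi)}{1+\Pi(\xi)}\,d\xi,\qquad Y=G(X).$$

The function $X$ is real, since the integrand is conjugated when $\xi$ changes sign.

Since $|1+\Pi|\ge\max\{1,\nu\}$, the function $e^{\eta t}X$ belongs to the Sobolev space $H^1$ on $\{s>0\}$, and to $H^2$ on $\{s>s_0\}$ for every $s_0>0$. The functions $e^{\eta t}X$, $e^{\eta t}X_t$ and $e^{\eta t}X_s$ converge in $L^2(dt)$ as $s\downarrow0$. Also $e^{\eta t}Y\in H^1$, because $G$ is Lipschitz and $G(0)=0$.

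Put

$$U_1=e^{2\eta t}(X_t\sin\theta+X_s\cos\theta),\qquad U_2=e^{2\eta t}(X_s\sin\theta-X_t\cos\theta).$$

The first identity in (3.4) says that $\partial_tU_1+\partial_sU_2=0$. The condition $W(G'(X))\subset\Sigma_\theta$, applied to the vector $X_t+iX_s$, gives

$$\big|\langle Y_t,X_s\rangle-\langle Y_s,X_t\rangle\big|\cos\theta\le\big(\langle Y_t,X_t\rangle+\langle Y_s,X_s\rangle\big)\sin\theta.$$

Hence $\langle Y_t,U_1\rangle+\langle Y_s,U_2\rangle\ge0$. Integrate over $\{s>s_0\}$, apply Green's formula and let $s_0\downarrow0$. We obtain

$$\int_{\mathbb R}e^{2\eta t}\langle G(X(t,0)),q(t)\rangle\,dt\ge0,\qquad q=(X_t\cos\theta-X_s\sin\theta)\big|_{s=0}.$$

By the second identity in (3.4), the weighted transform of $q$ is $P\mathcal Y$. Therefore $q=\bar y-X(\cdot,0)$. Monotonicity of $G$ now gives $\langle G(\bar y),q\rangle\ge\langle G(X(\cdot,0)),q\rangle$, and so

$$0\le\int_{\mathbb R}e^{2\eta t}\langle G(\bar y),q\rangle\,dt=\frac1{2\pi}\operatorname{Re}\int_{\mathbb R}\frac{|z-1|^2}{\nu^2}\langle\hat v,P\hat y\rangle\,d\xi.$$

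The assertion follows because $z$, $\hat y$ and $\hat v$ are $2\pi$-periodic in $\xi$. □

**Lemma 3.2.** *If $c_0$ is small enough, then $\Psi$ is analytic near the disc $|z|\le e^\eta$, and $a/4\le|\Psi|\le25$ on this disc. Moreover, for $|\xi|\le\pi$,*

$$|m(\xi)|\le C,\qquad\operatorname{Re}\big(\Psi(z)\overline{m(\xi)}\big)\ge\eta^4/C.$$

*Proof.* Write $w=\zeta/(\zeta+h^2)$ with $\zeta=1/z-1$. The pole $z=(1-h^2)^{-1}$ lies outside the disc. Hence $w$ maps the disc onto a disc with real diameter

$$[w(e^\eta),w(-e^\eta)]\subset[-2h^2\tau,2].$$

Since $0<(1+a)^{1/p}-\tau\le2$, it follows that $\tau/2\le\operatorname{Re}u\le|u|\le5$. This proves the claims about $\Psi$.

By symmetry we may now assume $0\le\xi\le\pi$. Then $\zeta=e^{-\eta+i\xi}-1$ has nonnegative imaginary part, and so do $w$ and $u$. Thus

$$0\le\arg\Psi\le p\pi/2=\pi-\theta-\delta. \tag{3.5}$$

If $\xi\le\eta/h$, then $|\zeta|\le2h^3\tau$ and $|w|\le4h\tau$. If $\xi\ge h$, then $|\zeta|\ge h/2$ and $|w-1|\le4h$. Therefore

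$$\arg\Psi=O(h)\qquad\text{for }\xi\notin(\eta/h,h). \tag{3.6}$$

Next, we have

$$|P|\le1,\qquad|\arg P|\le\pi/2-\theta,\qquad\operatorname{Re}P\ge\frac{\nu^2}{(1+\nu)^2},\qquad\eta\le|z-1|\le C\nu(\xi).$$

From (3.3), using the term $j=0$ for the lower bound, we get

$$\eta^2/25\le|m|\le C,\qquad|\arg m|\le\pi/2-\theta. \tag{3.7}$$

The terms with $j\ne0$ contribute $O(1)$ to the sum in (3.3). Hence $\nu m/|z-1|^2=\Pi/\nu+O(\nu)$. For $\eta/h\le\xi\le h$ the right side equals $\sin\theta+i\cos\theta+O(h)$, so

$$\arg m=\pi/2-\theta+O(h)\qquad\text{for }\xi\in[\eta/h,h]. \tag{3.8}$$

Since $\theta\ge\delta$, relations (3.5)–(3.8) give $|\arg\Psi-\arg m|\le\pi/2-\delta+O(h)$ on all of $[0,\pi]$. For small $c_0$ this is at most $\pi/2-\delta/2$. Consequently $\operatorname{Re}(\Psi\bar m)\ge a\delta\eta^2/C$. Finally, $a\delta\ge\tau^2h^8=\eta^2$. □

**Proposition 3.1.** *Let $G\in\mathcal F(\Sigma_\theta)$ and $\mathcal B=G+\partial\phi$, where $\phi$ is proper, lower semicontinuous and convex. Suppose that $v_*\in\mathcal By_*$ and $v_k\in\mathcal By_k$ for $0\le k\le n$, with $n$ finite. If $c_0$ is small enough, then*

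$$\|y-y_*\|_n\le\eta^{-5}\,\|\Psi*(y-y_*)+(v-v_*)\|_n. \tag{3.9}$$

*Proof.* We first reduce to the setting of Lemma 3.1. Let $\phi_\lambda$ be the Moreau envelope of $\phi$. Then $G+\nabla\phi_\lambda\in\mathcal F(\Sigma_\theta)$. Its value at $y_k+\lambda(v_k-G(y_k))$ tends to $v_k$ as $\lambda\downarrow0$, and likewise for $(y_*,v_*)$. So it suffices to treat $\phi=0$.

Projection onto the span $V$ of $y_*,y_0,\dots,y_n$ does not increase the right side of (3.9), so we may replace $G$ by $G_V$. Mollification preserves $\mathcal F(\Sigma_\theta)$, because $\Sigma_\theta$ is closed and convex. After a translation we may therefore assume that $G$ is as in Lemma 3.1 and that $y_*=v_*=0$.

For $t\in[0,1]$ put $\mathcal L_ty=\Psi*y+tG(y)$. Suppose that $\|y\|_\infty<\infty$. Lemma 3.1, applied to $tG$, gives

$$\int_{-\pi}^\pi\operatorname{Re}(\Psi\bar m)\|\hat y\|^2\,d\xi\le\operatorname{Re}\int_{-\pi}^\pi\langle\widehat{\mathcal L_ty},m\hat y\rangle\,d\xi.$$

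By Lemma 3.2 and the Cauchy–Schwarz inequality,

$$\|y\|_\infty\le C\eta^{-4}\|\mathcal L_ty\|_\infty\le\eta^{-5}\|\mathcal L_ty\|_\infty, \tag{3.10}$$

where the last step holds for small $c_0$ because $\eta\le c_0^4$.

It remains to pass to finite $n$. Call $t$ *good* if $\|y\|_n\le\eta^{-5}\|\mathcal L_ty\|_n$ for all sequences $y$ and all finite $n$. The value $t=0$ is good, since $1/\Psi$ is analytic on the disc and $|1/\Psi|\le4/a\le\eta^{-5}$.

Suppose that $t$ is good, $t'\in[0,1]$ and $|t'-t|\operatorname{Lip}(G)\le\eta^5/2$. Then

$$\|y\|_n\le2\eta^{-5}\|\mathcal L_{t'}y\|_n\qquad\text{for all }y\text{ and all finite }n. \tag{3.11}$$

Given $y_0,\dots,y_n$, extend the sequence so that $(\mathcal L_{t'}y)_k=0$ for $k>n$. This is possible because $(1+a)I+t'G$ is bijective. By (3.11), the extension has $\|y\|_\infty<\infty$. Hence (3.10) applies and shows that $t'$ is good. After finitely many such steps we find that $t=1$ is good. □

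**Proposition 3.2.** *Let $s>0$ and $\Omega+s/2\subset\Sigma_\theta$. If $S$ is a $\rho$-solver at level $Qs$, then $S^\theta$ is a $\rho$-solver at level $s$. It calls $S$ at most $C\ell^5Q^{\chi(\theta)}$ times.*

*Proof.* Fix $c$ and $x$, and put

$$\mathcal M=\frac{\mathcal A+s(\,\cdot-c)}{(Q-1)s},\qquad y_*=J_sc.$$

Then $0\in\mathcal My_*$. The operator

$$\mathcal B=\mathcal M-aI=\frac{\mathcal A+\frac s2I-sc}{(Q-1)s}$$

has the form required in Proposition 3.1. Let

$$y_k=(I+\mathcal M)^{-1}x_k=J_{Qs}\big((1-Q^{-1})x_k+Q^{-1}c\big),\qquad q_k=x_k-y_k,\qquad d_k=\tilde y_k-y_k.$$

Then $q_k\in\mathcal My_k$ and $\|d_k\|\le\rho\|q_k\|$.

Put $\psi=\Psi-a$, so that $\psi(0)=1$ and $\psi(1)=0$. Formula (3.1) can be written as

$$\psi*(y-y_*)+q=e,\qquad e_k=\Big(\sum_{i\le k}\psi_i\Big)(x-y_*)-\big((\psi-1)*d\big)_k.$$

Proposition 3.1, with $v_k=q_k-ay_k$ and $v_*=-ay_*$, gives $\|y-y_*\|_n\le\eta^{-5}\|e\|_n$. Since $|\psi|\le26$ and $\rho\le\eta^7$, it follows that

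$$\|q\|_n\le27\eta^{-5}\|e\|_n,\qquad\|d\|_n\le27\eta^2\|e\|_n.$$

The partial sums of the $\psi_i$ are the Taylor coefficients of $\psi(z)/(1-z)$. This function is analytic on the disc $|z|\le e^\eta$ and is bounded by $26/\eta$ on its boundary. Hence

$$\|e\|_n\le26\eta^{-1}\|x-y_*\|+27\|d\|_n,$$

and therefore $\|e\|_n\le52\eta^{-1}\|x-y_*\|$. We conclude that

$$e^{\eta n}\|\tilde y_n-y_*\|\le\|y-y_*\|_n+\|d\|_n\le\eta^{-7}\|x-y_*\|\le\rho^{-1}\|x-y_*\|.$$

Since $e^{-\eta n}\le\rho^2$, the map $S^\theta$ is a $\rho$-solver at level $s$.

Finally, $\log(1/\rho)\le C\ell$ and $\eta^{-1}\le C\ell^4Q^{\chi(\theta+\delta)}$. The function $\chi$ is Lipschitz on $[0,3\pi/4]$, and $Q^\delta$ is an absolute constant. This gives the stated bound for $n+1$. □

We now choose a schedule that follows the shape of $\Omega$.

**Proposition 3.3.** *Let $Z\ne\emptyset$, $4D\le r_0\le8D$ and $0<s\le D$. There is a schedule with $4^{K+\ell}\le E(D/s)^C$ such that each round of Algorithm 3.2 uses at most $E(D/s)^C\mathcal K(s)$ evaluations and produces a pair with*

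$$\|v\|\le s\operatorname{dist}(c,Z).$$

*Proof.* Put $\Lambda=\log(16D/s)$ and $\ell=\lceil\sqrt{\Lambda\log\Lambda}\,\rceil\ge2$. Let $K$ be the least integer with $r_K\le s/2$. Then

$$1\le K\le1+2\Lambda/\ell,\qquad r_{K+2}>\frac s{2Q^3},\qquad r_2\le D. \tag{3.12}$$

Let $\theta_j$ be the least positive multiple of $\delta$ which is at least $\vartheta(r_{j+1})$. These angles form a schedule.

We claim that $\Omega+r_j/2\subset\Sigma_{\theta_j}$. Let $z\in\Omega$. If $|z-\sigma|\ge r_{j+1}$, then $z-\sigma\in\Sigma_{\theta_j}$, and adding a positive number keeps it in this sector. Otherwise

$$|\arg(z+r_j/2)|\le\frac{r_{j+1}}{r_j/2}=\frac2Q\le\delta\le\theta_j.$$

This proves the claim.

The map iterated in $S_0$ is a contraction with constant $2D/r_0\le1/2$ and fixed point $J_{r_0}c$. Hence $S_0$ is a $\rho$-solver at level $r_0$. By Proposition 3.2 and induction, $S_j$ is a $\rho$-solver at level $r_j$.

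Put $y_*=J_{r_K}c$. Since $\rho\le1/(10Q)$, the first step of a round gives

$$\|x-y_*\|\le\frac{r_K}{10r_0}\|c-y_*\|.$$

The map $x\mapsto y$ in (3.2) fixes $y_*$ and is $3/2$-Lipschitz, so $\|x-y\|\le\frac52\|x-y_*\|$. Consequently

$$\|v\|\le r_K\|c-y_*\|+5r_0\|x-y_*\|\le2r_K\|c-y_*\|\le s\operatorname{dist}(c,Z).$$

It remains to count evaluations. Since $\theta_j\le\vartheta(r_{j+1})+\delta$ and $\vartheta$ is nonincreasing,

$$Q^{\chi(\theta_j)}\le C\exp\int_{r_{j+2}}^{r_{j+1}}\chi(\vartheta(t))\,\frac{dt}t.$$

Multiply these inequalities and use (3.12). By Proposition 3.2, a round costs at most

$$K(C\ell^5)^{K+1}Q^3\mathcal K(s)$$

evaluations. Both remaining assertions follow from $(K+1)\log\ell+\ell\le C\sqrt{\Lambda\log\Lambda}$. □

We can now prove the main result.

**Theorem 3.1.** *Let $\Omega$ be admissible, $F\in\mathcal F(\Omega)$, and $\varphi$ proper, lower semicontinuous and convex. Suppose that the solution set $Z$ of (1.3) is nonempty, and put $R=\operatorname{dist}(x^0,Z)$. Run Algorithm 3.3 with $4D\le r_0\le8D$.*

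*(a) If $\sigma>0$, $Z=\{x^*\}$ and $0<\varepsilon<1$, then the output satisfies $\|y-x^*\|\le\varepsilon R$ whenever the number of evaluations is at least*

$$E(D/\sigma)^C\Big(1+\frac1{g_\Omega(0)}\Big)\log\frac2\varepsilon.$$

*(b) If $\sigma=0$ and $0<s\le D$, then the output satisfies $v\in F(y)+\partial\varphi(y)$ and $\|v\|\le sR$ whenever the number of evaluations is at least*

$$E(D/s)^C\Big(1+\frac1{g_\Omega(-s)}\Big).$$

*The factors in large parentheses may be replaced by $\mathcal K(\sigma)$ and $\mathcal K(s)$, respectively.*

*Proof.* (a) Take the schedule of Proposition 3.3 for $s=\sigma/2$. By strong monotonicity, every pair with $v\in\mathcal Ay$ satisfies $\sigma\|y-x^*\|\le\|v\|$. By induction, the $k$th round of this copy records a pair with $\|v\|\le2^{-k}\sigma R$.

From then on the output of Algorithm 3.3 satisfies the same inequality, and hence $\|y-x^*\|\le2^{-k}R$. Take $k=\lceil\log_2(1/\varepsilon)\rceil$. Since $\mathcal K(\sigma/2)\le2\mathcal K(\sigma)$, Remark 3.1 and Proposition 3.3 bound the total cost by

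$$E(D/\sigma)^C\mathcal K(\sigma)\log(2/\varepsilon).$$

Lemma 2.2, with $s=\sigma$, completes the proof of (a).

(b) One round of the schedule in Proposition 3.3 suffices. Apply Remark 3.1 and Lemma 2.2 as before. □

In the strongly monotone case the scale $r_0$ need not be supplied.

**Corollary 3.1.** *Suppose that $\operatorname{prox}_{\varphi/r}$ can be evaluated for every $r>0$. There is an algorithm with no parameters which satisfies the bound of Theorem 3.1(a) simultaneously for all admissible $\Omega$ with $\sigma>0$ and $F\in\mathcal F(\Omega)$. As $g_\Omega(0)\to0$, this bound is $g_\Omega(0)^{-1-o(1)}\log(2/\varepsilon)$, uniformly in $\Omega$.*

*Proof.* For any $x\ne x'$, the quotient $\bar r=\|F(x)-F(x')\|/\|x-x'\|$ lies in $[\sigma,2D]$. For each $j\ge1$ run Algorithm 3.3 with $r_0=2^j\bar r$, giving this run one evaluation every $2j^2$ stages. Output the recorded pair with the smallest $\|v\|$.

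Some $j\le\log_2(8D/\sigma)$ has $4D\le r_0\le8D$. The additional factor $2j^2$ is absorbed by $E(D/\sigma)^C$.

For the last assertion, Lemma 2.2 and $\mathcal K(\sigma)\ge\sqrt{D/\sigma}$ give $D/\sigma\le C(1+1/g_\Omega(0))^3$. Hence $E(D/\sigma)^C=g_\Omega(0)^{-o(1)}$. □

The dependence on the Green function is necessary for every admissible set, even when $\varphi=0$.

**Theorem 3.2.** *Let $\Omega$ be admissible, $n\ge1$, $\dim H=4(n+1)(2n+3)^2$ and $x^0\in H$. Consider any measurable deterministic or randomized method, possibly depending on $\Omega$, which evaluates $F$ at most $n$ times and returns a point $y$. In each of the following cases there is an affine map $F\in\mathcal F(\Omega)$, with a zero $x^*$ such that $\|x^0-x^*\|=1$, for which the stated inequality holds.*

*(a) If $\sigma>0$, then $\ \mathbb E\|y-x^*\|^2\ge\frac12e^{-2ng_\Omega(0)}$.*

*(b) If $\sigma=0$ and $s>0$ is given, then $\ \mathbb E\|F(y)\|^2\ge\frac12s^2e^{-2(n+1)g_\Omega(-s)}$.*

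*Proof.* We may assume that $x^0=0$ and that exactly $n$ evaluations are made. In case (a) put $j=0$ and $b=e^{-ng_\Omega(0)}$. In case (b) put $j=1$ and $b=se^{-(n+1)g_\Omega(-s)}$. By Lemma 2.1, together with (2.2) and the maximum principle in case (b),

$$b\,|q(0)|\le\max_{\lambda\in\Omega}|\lambda^jq(\lambda)|$$

for all complex polynomials $q$ of degree at most $n$.

The right side is a norm on this space of polynomials. Its dual unit ball is the convex hull of the functionals $q\mapsto e^{it}\lambda^jq(\lambda)$, with $t\in\mathbb R$ and $\lambda\in\Omega$. Put $d=2n+3$. By Carathéodory's theorem, the functional $q\mapsto b\,q(0)$ is a convex combination of $d$ of them, with points $\lambda_i$ and weights $\pi_i$. The Cauchy–Schwarz inequality gives

$$\sum_{i=1}^d\pi_i|\lambda_i^jq(\lambda_i)|^2\ge b^2\qquad\text{if }\deg q\le n\text{ and }q(0)=1. \tag{3.13}$$

Let $m=2d(n+1)$ and identify $H$ with $(\mathbb C^m)^d$, regarded as a real space. Let $B$ multiply the $i$th block by $\lambda_i$. It is a normal real operator with eigenvalues $\lambda_i$ and $\bar\lambda_i$, so $W(B)\subset\Omega$. Fix a unit vector $e\in\mathbb C^m$ and put $w=(\sqrt{\pi_i}\,e)_{i\le d}$. For a Haar distributed orthogonal operator $U$, independent of the randomness of the method, let

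$$F(x)=UB(U^{-1}x-w),\qquad x^*=Uw.$$

Take independent standard Gaussian vectors $\Gamma_0,\dots,\Gamma_n\in H$. Let $\mathcal E_0\subset\mathbb C^m$ be the complex span of all their blocks, and put $\mathcal E=\mathcal E_0^d$. Then $B\mathcal E\subset\mathcal E$. Let $\mathcal V_k$ be the real span of $Bw,\dots,B^kw$.

We sample $U$ gradually. Denote the queries by $x_0,\dots,x_{n-1}$ and put $x_n=y$. At each moment $U$ has been revealed on a subspace $V$, initially $\{0\}$. Conditionally on the past, its restriction to $V^\perp$ is a uniformly distributed isometry onto $(UV)^\perp$.

If $x_k$ has a nonzero component orthogonal to $UV$, the preimage of that component has a uniformly distributed direction in $V^\perp$. We realize this direction as that of $P_{V^\perp}\Gamma_k$ and add it to $V$. Now $U^{-1}x_k$ is determined. If $k<n$, we next reveal $U$ on $B(U^{-1}x_k-w)$, add this vector to $V$, and answer the query.

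By induction, $V\subset\mathcal V_k+\mathcal E$ before the $k$th point is chosen, and $U^{-1}x_k\in\mathcal V_k+\mathcal E$. In particular,

$$w-U^{-1}y\in q(B)w+\mathcal E$$

for a polynomial $q$ with $\deg q\le n$ and $q(0)=1$. Apply $B^j$, project onto $\mathcal E^\perp$ and use (3.13). This gives

$$\|B^j(U^{-1}y-w)\|^2\ge\|P_{\mathcal E_0^\perp}e\|^2\sum_{i=1}^d\pi_i|\lambda_i^jq(\lambda_i)|^2\ge b^2\|P_{\mathcal E_0^\perp}e\|^2.$$

The law of $\mathcal E_0$ is unitarily invariant and $\dim\mathcal E_0\le m/2$. Hence $\mathbb E\|P_{\mathcal E_0^\perp}e\|^2\ge1/2$. The required inequality thus holds on average over $U$, and therefore for some $U$. □

**Remark 3.2.** By Theorem 3.2(a), a dimension-independent guarantee of relative root mean square error $\varepsilon<1/2$ requires

$$n\ge g_\Omega(0)^{-1}\log\big(1/(2\varepsilon)\big).$$

By part (b), a residual $sR/4$ requires $n+1\ge1/g_\Omega(-s)$.

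Comparing Theorems 3.1(a) and 3.2(a) at $\varepsilon=1/4$ also gives $1/g_\Omega(0)\le E(D/\sigma)^C\mathcal K(\sigma)$. With Lemma 2.2, this shows that $1+1/g_\Omega(0)$ and $\mathcal K(\sigma)$ agree up to a factor $E(D/\sigma)^C$. The complexity can therefore be read from the integral (2.1).

We return to the incremental sweep. The next theorem concerns its fixed points at a constant step size, which in general differ from the solutions of (1.1).

**Theorem 3.3.** *Let each $f_j$ be convex with an $L_j$-Lipschitz gradient, and put $L=\sum_jL_j>0$. Let $F$ and $T$ be given by (1.2), with $\alpha L\le1/8$. Put*

$$\gamma=\frac{\alpha L}{\max\{1,\mu\}},\qquad\theta=\arcsin\frac\gamma2.$$

*Run Algorithm 3.3 with $r_0=1/\alpha$, so that each evaluation costs at most one sweep. The constants below are independent of $M$, $N$ and $\mu$.*

*(a) The map $F$ belongs to $\mathcal F(\Sigma_\theta\cap\{|z|\le2L\})$.*

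*(b) Suppose that $T$ has a fixed point. Then Theorem 3.1 applies, with $Z=\operatorname{Fix}T$, to every admissible $\Omega$ such that $F\in\mathcal F(\Omega)$ and $D=1/(4\alpha)$. In particular, for $0<\varepsilon\le1/4$, we have $\|y-Ty\|\le\varepsilon\operatorname{dist}(x^0,\operatorname{Fix}T)$ after at most $E(1/\varepsilon)^C\varepsilon^{-\chi(\theta)}$ evaluations.*

*(c) Suppose that $f_j(x)=\frac12\|A_jx-b_j\|^2$ and $\sum_jA_j^*A_j\ge dI$, with $d>0$. Then $T$ has a unique fixed point $x^*$. For $0<\varepsilon<1$, we have $\|y-x^*\|\le\varepsilon\|x^0-x^*\|$ after at most*

$$E\big(1/(\alpha d)\big)^C(\alpha d)^{-\chi(\theta)}\log(2/\varepsilon)$$

*evaluations.*

*Proof.* (a) Restrict the Lipschitz maps $u_j$ and $F_j=\nabla f_j\circ u_j$ to a finite-dimensional subspace $V$. They are differentiable almost everywhere. The one-form $\langle F_j,du_j\rangle$ is the differential of $f_j\circ u_j$, so its distributional exterior derivative vanishes. This says that the bilinear form $\langle F_j'\,\cdot\,,u_j'\,\cdot\,\rangle$ is symmetric almost everywhere.

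At such a point take a complex unit vector $v$, and put

$$G_j=F_j'v,\qquad U_j=u_j'v,\qquad e_j=\langle G_j,U_j\rangle.$$

By symmetry, $e_j$ is real. By cocoercivity of $\nabla f_j$ [2], we have $e_j\ge0$ and $\|G_j\|^2\le L_je_j$. With $e=\sum_je_j$, it follows that $\sum_j\|G_j\|\le\sqrt{Le}$.

The number $z=\langle F_V'v,v\rangle$ satisfies

$$z=e+\alpha\sum_{k<j}\omega_{k,j-1}\langle G_j,G_k\rangle.$$

For $k<j\le M$ we have $\omega_{k,j-1}\le1/\max\{1,\mu\}$. Hence

$$|z-e|\le\gamma e/2, \tag{3.14}$$

which gives $z\in\Sigma_\theta$. Moreover, $|z|^2\le Le\le L|z|/(1-\gamma/2)$, so $|z|\le2L$.

(b) The first assertion holds because $r_0=4D$. If $v\in\mathcal Ay$, then $y=\operatorname{prox}_{\alpha\varphi}(y-\alpha F(y)+\alpha v)$, and so $\|y-Ty\|\le\alpha\|v\|$. By (a) we may take $\Omega=\Sigma_\theta\cap\{|z|\le1/(4\alpha)\}$. For $s=\varepsilon/\alpha$ this set has $\mathcal K(s)=(4\varepsilon)^{-\chi(\theta)}$.

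(c) Here $e=\sum_j\|A_jU_j\|^2$ and $\|v-U_j\|\le\gamma\sqrt{e/L}$. Therefore

$$\sqrt d\le\Big(\sum_j\|A_jv\|^2\Big)^{1/2}\le(1+\gamma)\sqrt e.$$

By (3.14) and $\gamma\le1/8$, we get $\operatorname{Re}z\ge d/2$. Intersect the set used in (b) with $\{\operatorname{Re}z\ge d/2\}$. The resulting set has $\sigma=d/2$, and $\vartheta(t)\le\theta+\arcsin(\sigma/t)$ for $t\ge\sigma$. Hence $\mathcal K(\sigma)\le C(\alpha d)^{-\chi(\theta)}$, and Theorem 3.1(a) applies. □

The exponent $\chi(\theta)$ tends to the gradient value $1/2$ as $\mu\to\infty$. When $N=1$, every proximal map of $\varphi$ equals $P_{C_1}$, so Corollary 3.1 can be used in case (c). Up to the factor $E^C$, the constrained least squares sweep is then accelerated to the numerical range rate of its unconstrained linear part, whatever the set $C_1$ is.

## 4. Examples

We evaluate the bounds for three families of sets, with $0<\sigma\le1/2$ and $0\le b\le1$. In each case $D\asymp1$. By the *complexity* we mean the least dimension-independent number of evaluations that guarantees a relative error $1/4$. By Remark 3.2, it equals both $\mathcal K(\sigma)$ and $1+1/g_\Omega(0)$ up to a factor $\sigma^{-o(1)}$ as $\sigma\to0$.

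**Example 4.1** (bounded skew part). Let $\Omega=[\sigma,1]+i[-b,b]$. This is the class of maps whose Jacobians have symmetric part between $\sigma I$ and $I$, and skew part of norm at most $b$. We have $\chi(\vartheta(t))=1$ for $t\le b$, and $\chi(\vartheta(t))=1/2+O(b/t)$ for $t>b$. Hence

$$\mathcal K(\sigma)\asymp\frac1{\sqrt\sigma}+\frac{\sqrt b}\sigma.$$

For $b=\sqrt\sigma$ the complexity is $\sigma^{-3/4+o(1)}$. The smallest sector containing this rectangle has half-angle tending to $\pi/2$, and so gives only the exponent $1$.

**Example 4.2** (ellipses). Let $\Omega$ be the filled ellipse with real axis $[\sigma,1]$ and imaginary semiaxis $b$. The Joukowski map gives

$$g_\Omega(0)=\log\frac{1+\sigma+2\sqrt{\sigma+b^2}}{1-\sigma+2b},\qquad\frac1{g_\Omega(0)}\asymp\frac1{\sqrt\sigma}+\frac b\sigma.$$

Local accelerated rates for spectra in ellipses were obtained in [1]. Under the stronger assumption on numerical ranges, Theorem 3.1 gives this order of complexity globally and with constraints, up to the factor $\sigma^{-o(1)}$.

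**Example 4.3** (a different angle at every scale). Let

$$\Omega=\sigma+\{te^{i\psi}:\ |\psi|\le\pi/2,\ 0\le t\le\sigma^{2|\psi|/\pi}\}.$$

This convex set is bounded by a segment and two arcs of logarithmic spirals. For $0\le u\le1$ we have $\vartheta(\sigma^u)=\pi u/2$. Therefore

$$\log\mathcal K(\sigma)=\log\frac1\sigma\int_0^1\frac{du}{2-u}+O(1),$$

and the complexity is $\sigma^{-\log2+o(1)}$.

All these bounds count evaluations only. Algorithm 3.3 stores long histories and has large constants, and we have not tested it numerically.
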